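# Optimal Mechanisms under Limited Commitment Can Be Uncomputable with One Agent and Two Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who can commit only to the current mechanism faces, in each period, a constrained information design problem with a bounded number of posteriors. We show that no algorithm solves the resulting infinite-horizon problem, even approximately. The setting has one agent, discounting, finitely many types and allocations, feasible sets that depend on past choices, and a principal whose payoff may depend on the agent's type. It is undecidable whether his best exact perfect Bayesian equilibrium payoff is 0 or 1. This holds with two types and no transfers. It also holds with three types, transfers and single-crossing preferences, if he takes noncontractible decisions as well. In both classes the finite-horizon problem is PSPACE-hard, and in some problems every profitable equilibrium induces infinitely many posteriors.

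## 1 Introduction

This paper identifies a limit to what information design can deliver in mechanism design with limited commitment. The current approach to such problems rests on three results:

1. With one agent and a noisy communication device, the agent can be asked to report her type truthfully (Bester and Strausz, 2007).
2. Over any horizon, the device can be taken to output the principal's posterior belief (Doval and Skreta, 2022).
3. Choosing these posteriors is a constrained information design problem. It needs no more posteriors than there are types and constraints (Le Treust and Tomala, 2019, for one constraint; Doval and Skreta, 2018, in general).

One might expect these results to add up to a general solution method. Each period's problem is finite-dimensional, the belief is a state variable, and discounting makes distant payoffs small. Doval and Skreta (2024) use this approach to solve the infinite-horizon sale of a durable good to a buyer with two possible values.

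We show that no general method exists. In a suitable contracting problem, the principal can profit only if his beliefs carry out a prescribed computation forever. The main obstacle to such a construction is his freedom to design information, as the next example shows.

**Example 1.1 (Storing a number in a belief).** Let the odds $x=\mu(0)/\mu(1)$ of two types serve as a register. Suppose that the relationship can continue at $x=1$ and $x=4$, but not at $x=2$. This test has no bite. The principal can split $x=2$ into $x'=1$ and $x'=4$, with probabilities $2/3$ and $1/3$ conditional on type 1.

Now add a third type, with odds $y=\mu(-1)/\mu(1)$. Suppose that continuing requires $y\ge 1/x$, and start at $(x,y)=(2,1/2)$. The same split would need $\mathbb E y'\ge 3/4$, while Bayes' rule gives $\mathbb E y'\le 1/2$. Since $1/x$ is strictly convex, every nontrivial split fails.

A finite list of actions gives only linear tests on beliefs, so the restriction $y\ge 1/x$ cannot be imposed directly. We derive it from the dynamics. Any violation must grow geometrically along some path until it breaks a linear test. With two types, a promised continuation payoff takes the place of $y$.

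Theorem 3.1 is the main result. It converts any counter machine into a contracting problem whose value is 1 if the machine can run forever and 0 otherwise. Part (i) uses two types and no transfers. Part (ii) uses three types, transfers, single crossing and noncontractible decisions, and covers all discount factors at once. Both parts concern exact equilibria, and both use history-dependent feasible sets and type-dependent payoffs for the principal.

Section 4 gives three applications of the construction. First, the per-period bound on posteriors has no analogue for the relationship as a whole, and profitable equilibria may all be noncomputable. Second, finite-horizon problems in either class are PSPACE-hard. Third, with four types, the value of a single problem with rational data can be a noncomputable number.

**Related Literature:** The closest papers are those listed above. Our game repeats the two-period model of Doval and Skreta (2018, Section 4.1). When noncontractible decisions are absent, it is the game of Doval and Skreta (2022) with finite mechanisms. We know of no earlier undecidability result for these games.

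Babichenko et al. (2024) show that sender-optimal cheap talk is NP-hard to approximate, but polynomial for a fixed number of states. Papadimitriou et al. (2016) and Zhang and Conitzer (2021) obtain hardness results for dynamic mechanisms with commitment. Partially observed decision problems are PSPACE-hard over finite horizons (Papadimitriou and Tsitsiklis, 1987) and undecidable over infinite ones (Madani, Hanks and Condon, 2003). Their discounted values can nevertheless be approximated by truncating the horizon. Ours cannot be approximated at all.

Several ingredients are borrowed. Encoding counters by prime powers is due to Minsky (1967). Checking a computation on side branches is standard for weighted timed games (Bouyer, Brihaye and Markey, 2006). Strictly convex penalties enforce equalities in undecidability proofs for probabilistic automata (Blondel and Canterini, 2003). The comparison between a temptation and the continuation surplus is familiar from relational contracts (Levin, 2003). What is new is the use of truthtelling and participation constraints to pin down every posterior, although the principal may choose any information structure.

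## 2 The limited commitment problem

**Primitives.** A principal (he) and an agent (she) share a discount factor $\delta\in(0,1)$. The agent privately knows her persistent type $\omega$. It is drawn from a finite set $\Omega$ according to a full-support prior $\mu_0$.

An *environment* has finitely many *stages*, one of which is initial. Each stage has a finite set of allocations, including an outside option. Each allocation $a$ comes with a finite set $B(a)$ of noncontractible decisions. A pair $(a,b)$ yields rational flow payoffs $u(a,b,\omega)$ to the agent and $v(a,b,\omega)$ to the principal. It either ends the game or determines the next stage.

We say that $a$ carries no decision if $B(a)$ is a singleton. The outside option carries no decision and ends the game. In an environment *with transfers*, a payment $t\in\mathbb R$ is subtracted from $u$ and added to $v$.

**Mechanisms.** A mechanism has finite sets of input and output messages, of any size. It maps each input to a finitely supported lottery over output messages, allocations and, when they are available, transfers.

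**Timing.** In each period the principal offers a mechanism. If the agent rejects it, the outside option is implemented with no transfer. Otherwise she privately submits an input, and the lottery's outcome is publicly observed. The principal then publicly chooses $b\in B(a)$.

**The program.** We use perfect Bayesian equilibrium (PBE). Strategies are sequentially rational, and beliefs follow Bayes' rule where possible. The principal's mixtures have countable support. To exclude Ponzi schemes, each of his strategies must use bounded transfers, with a bound that may depend on the strategy. We study
$$V^*=\sup\{\text{principal's expected discounted payoff in a PBE}\}.$$

If both parties could commit at the outset, the problem would be a finite linear program. The principal would assign to each report a vector of discounted frequencies of the pairs $(a,b)$, and these vectors form a polytope.

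**Assumptions.** Our results concern two classes of environments.

*Assumption N.* $\Omega=\{0,1\}$, there are no transfers, and no allocation carries a decision.

*Assumption T.* $\Omega=\{-1,0,1\}$, there are transfers, and $u(a,b,\omega)=\omega\,\eta(a)+k(a,b)$ for some functions $\eta$ and $k$.

The payoffs in Assumption T satisfy single crossing over lotteries. This is the monotonic expectational differences condition used by Doval and Skreta (2018).

## 3 Main results

A *machine* is a finite directed graph of control states, one of which is initial. Each edge performs an operation on one of two counters:

- an increment;
- a decrement, enabled only when the counter is positive; or
- a zero test, enabled only when the counter is zero.

A *run* starts with both counters at zero and follows enabled edges. A machine is deterministic if at most one edge is ever enabled. Machines can simulate Turing machines, and it is undecidable whether a deterministic machine has an infinite run (Minsky, 1967, Chapter 14).

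**Theorem 3.1.**

*(i) Given a machine and a rational $\delta$, one can compute an environment satisfying Assumption N with the following property. Under the uniform prior, $V^*=1$ if the machine has an infinite run, and $V^*=0$ otherwise. The flow payoffs are bounded by a constant that depends only on $\delta$.*

*(ii) Given a machine, one can compute an environment satisfying Assumption T, with $u,v\in[-3,3]$, with the following property. For every $\delta$ and $\mu_0$, $V^*=3\min_\omega\mu_0(\omega)$ if the machine has an infinite run, and $V^*=0$ otherwise.*

*In each case a PBE attains $V^*$.*

**Corollary 3.1.** *Fix a rational $\delta$ and the uniform prior. Under either Assumption N or Assumption T, no algorithm approximates $V^*$ in every environment with error less than $1/2$.*

The theorem follows from Propositions 3.1, 3.3 and 3.4 below. All proofs for this section are in Appendix A.

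### 3.1 Programs that run on beliefs

Bayesian updating multiplies odds by a likelihood ratio. We therefore rewrite machines so that their only operation is multiplication.

**Definition 3.1 (Program).** A *program* is a finite directed graph with an initial node $s_0$. Each node $s$ is of one of four kinds:

- A *scale* node has one successor and a rational multiplier $\rho_s>0$.
- A *choice* node has any number of successors, possibly none.
- A *fork* has two successors.
- A *stop* node has no successors.

We set $\rho_s=1$ unless $s$ is a scale node. A set of pairs $(s,x)$ is *closed* if each member has $x\ge1$ and satisfies the following:

- At a scale or choice node, the set contains $(s',\rho_sx)$ for some successor $s'$.
- At a fork, it contains $(s',x)$ for both successors.
- At a stop node, $x=1$.

A pair is *safe* if it belongs to a closed set. The program is safe if $(s_0,1)$ is safe.

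**Definition 3.2 (Balance).** Let $\gamma\in(0,1)$ be rational. A program is *$\gamma$-balanced* if it comes with rational weights $c_s>0$ such that
$$
\begin{aligned}
c_s&=\gamma c_{s'} &&\text{for each successor $s'$ of a choice node},\\
c_s&=\gamma(c_{s'}+c_{s''})/2 &&\text{at a fork with successors $s',s''$},\\
c_s&\le \gamma c_{s'}/(2\max\{\rho_s,\rho_s^2\}) &&\text{at a scale node with successor $s'$}.
\end{aligned}
$$
At a fork, label the successors so that $c_{s'}\le c_{s''}$. We call $s'$ *light* and $s''$ *heavy*, and set $\alpha_s=c_{s'}/(c_{s'}+c_{s''})\le 1/2$.

**Proposition 3.1.** *Given a machine and $\gamma$, one can compute a $\gamma$-balanced program that is safe if and only if the machine has an infinite run. Its weights and multipliers lie in a finite set that depends only on $\gamma$.*

### 3.2 Ruling out splitting

The next result is the dynamic version of Example 1.1. In its applications, $Z_s$ collects the pairs $(x,y)$ that occur at node $s$ in a given equilibrium.

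**Proposition 3.2 (Rigidity).** *Fix a balanced program and sets $Z_s\subseteq[1,\infty)\times[0,\infty)$. Suppose that $y\ge1$ whenever $(x,y)\in Z_s$ and $s$ is a stop node.*

*At every other node, suppose that each $(x,y)\in Z_s$ has a probability distribution over triples $(s',x',y')$, where $s'$ succeeds $s$ and $(x',y')\in Z_{s'}$. Writing $X=\mathbb E x'/\rho_s$ and $Y=\rho_s\mathbb E y'$, suppose that*
$$Y+2(X-x)^+\le y, \tag{R1}$$
*and that, at forks,*
$$\Pr(\text{light})\le\alpha_s,\qquad\text{and either }\Pr(\text{light})>0\text{ or }X<x. \tag{R2}$$

*Then $y\ge1/x$ on every $Z_s$. If $y=1/x$, then $(s,x)$ is safe. In that case, unless $s$ is a stop node, $x'=\rho_sx$ and $y'=1/x'$ almost surely.*

The hypotheses are piecewise linear in the expectations, so they can be derived from incentive constraints. We do this in two ways.

### 3.3 Contracting with transfers

Fix a balanced program and create one stage for each node. An allocation $a$ has an index $\eta(a)$ and a fine $w(a,\omega)\in\{0,1\}$. Before transfers, payoffs are
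$$u=\omega\eta(a)-2\cdot\mathbf 1[b\text{ is an exit}],\qquad v=-\omega\eta(a)-w(a,\omega)+g(b,\omega).$$

Each stage has one allocation, called a *move*, for each successor of its node. After a move, the principal chooses among the following decisions:

- *Go* has $g=0$ and takes play to that successor.
- *Quit* has $g=0$ and is an exit.
- *Grab$(i,j)$* has $g=\mathbf 1[\omega=i]-\mathbf 1[\omega=j]$ and is an exit.

Exits end the game. Grab$(1,0)$ is available after every move. Grab$(1,-1)$ is also available after moves to stop nodes.

Allocations other than moves carry no decision, have $g=0$, and end the game without counting as exits. The outside option has $\eta=0$ and $w=1$. All other indices and fines are zero, except as stated next.

- At a fork, the heavy move has $\eta=\alpha_s$ and the light move has $\eta=\alpha_s-1$.
- At a scale node, the move has $\eta=1$. Set $p_1=\min\{\rho_s,1/\rho_s\}/4$, $p_0=\rho_sp_1$ and $p_{-1}=p_1/\rho_s$. For each type $i$ there is an allocation $e_i$, with $\eta=-p_i/(1-p_i)$ and $w=\mathbf 1[\omega\ne i]$.
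- At a stop node there is an allocation *finish*.

Finally, add an initial stage. Its outside option pays zero to both parties. Its only other allocation is a move to $s_0$ with $\eta=w=0$, after which all six grabs are available. At this stage only, *go* gives the agent an extra payoff of 1.

**Proposition 3.3.** *In this environment, for all $\delta$ and $\mu_0$, $V^*=3\min_\omega\mu_0(\omega)$ if the program is safe, and $V^*=0$ otherwise. A PBE attains $V^*$.*

The logic is as follows. After the initial stage, joint surplus is never positive. The principal will not continue at a loss, and no type accepts a negative payoff. Hence no type earns a rent. With zero rents, truthtelling bounds each type's probability of moving on, and these bounds give (R1) and (R2).

### 3.4 Contracting with two types

Let $\delta$ be rational and set $\gamma=\delta^2$. Fix a $\gamma$-balanced program. At each scale node, now set
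$$p_1=\rho_sc_s/(\gamma c_{s'}),\qquad p_0=\rho_sp_1.$$
Balance implies $p_0,p_1\le1/2$. Let $\underline p$ be the minimum of 1 and all the numbers $p_0$, and let $\bar c$ be the largest weight. Set
$$J=2/\gamma,\qquad K=2(J+1)\bar c/(\gamma\underline p).$$

Each node $s$ becomes a *round* of two periods. The table lists the allocations. Second-period payoffs are expressed in first-period units, so the actual flows are those shown divided by $\delta$.

| Period | Allocation | $u(\cdot,1)$ | $u(\cdot,0)$ | $v(\cdot,1)$ | $v(\cdot,0)$ |
|---|---|---|---|---|---|
| I | go | $0$ | $0$ | $0$ | $0$ |
| I | grab | $-J$ | $-J-K$ | $1$ | $-1$ |
| I | quit (outside option) | $-J-1$ | $-J-1-K$ | $0$ | $0$ |
| II | move to a successor | $\eta$ | $0$ | $-\eta$ | $0$ |
| II | $e_1$ (scale nodes) | $\eta$ | $-K$ | $-\eta$ | $0$ |
| II | $e_0$ (scale nodes) | $\eta$ | $0$ | $-\eta-1$ | $0$ |
| II | finish (stop nodes) | $0$ | $-c_s$ | $0$ | $0$ |
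| II | outside option | $0$ | $-K$ | $-1$ | $0$ |

A move has $\eta=0$ at a choice node and $\eta=1$ at a scale node. At a fork, the heavy move has $\eta=1$ and the light move has $\eta=-1$. Allocation $e_i$ has $\eta=-p_i/(1-p_i)$. *Go* leads to period II, a move leads to the successor's round, and everything else ends the game.

In the initial period, the outside option pays zero to both parties. The only other allocation is *start*. In the order of the table, its payoffs are
$$\big(\delta(J+1),\ \delta\gamma c_{s_0},\ 0,\ 2\big).$$
It leads to an *opening round*. This is the round of a choice node whose only successor is $s_0$, with *grab* removed.

**Proposition 3.4.** *This environment satisfies Assumption N. Under the uniform prior, $V^*=1$ if the program is safe, and $V^*=0$ otherwise. A PBE attains $V^*$.*

Here type 1 earns no rent, and type 0 bears a cost that any additional information raises. Her initial compensation covers this cost only if the program is followed exactly.

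## 4 Applications

The constructions apply to every balanced program, so they yield more than Theorem 3.1. The proofs for this section are in Appendix B.

### 4.1 The number of posteriors over time

The support bound of Doval and Skreta (2018) applies to one mechanism at a time. It does not imply that the relationship has a finite description, even as a computer program.

**Proposition 4.1.** *Fix a rational $\delta$ and the uniform prior. Under each of Assumptions N and T, there is an environment with $V^*=1$ in which every PBE with a positive payoff for the principal has two properties:*

1. *Infinitely many distinct posteriors occur on path.*
2. *The set of finite stage sequences that type 1 visits with positive probability is not computably enumerable.*

In particular, no algorithm computes the probabilities of those sequences to arbitrary precision.

### 4.2 Finite horizons

An environment has a finite horizon if its graph of stages is acyclic.

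**Proposition 4.2.** *Fix a rational $\delta$ and the uniform prior. Under each of Assumptions N and T, it is PSPACE-hard to distinguish $V^*=0$ from $V^*=1$ in finite-horizon environments.*

### 4.3 Noncomputable values

A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals.

**Proposition 4.3.** *Let $r\in[1/6,1)$ be upper semicomputable. There is an environment of the form in Assumption T, with one additional type, such that $V^*=(3+r)/4$ for every $\delta$ under the uniform prior.*

For example, take $r=1-\sum_n4^{-n}$, where the sum is over the indices $n\ge1$ of Turing machines that halt. This finite contracting problem has a noncomputable, and hence transcendental, value.

**Remark 4.1 (Scope).** The constructions rely on exact indifferences, and we make no claim about generic payoffs or approximate equilibria. The results do not cover private values, environments with a single stage, two types with transfers, or transfers without noncontractible decisions. Under Assumption T every type's participation constraint matters. Thus we do not impose the additional condition under which Doval and Skreta (2018) reduce participation to that of the lowest type.

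## A Proofs of Section 3

### A.1 Programs

**Proof of Proposition 3.1.** Fix primes $Q>P\ge2/\gamma^2$. Counter values $(i,j)$ are encoded by $x=P^iQ^j$.

For each nonempty $D\subseteq\{P,Q\}$, create a choice node *audit$(D)$*. Its successors are a stop node and, for each $d\in D$, a scale node with multiplier $1/d$ that leads back to audit$(D)$. Since $x$ must stay at least 1, only finitely many divisions are possible. Hence $(\text{audit}(D),x)$ is safe exactly when $x$ is a possibly empty product of elements of $D$.

Each control state becomes a choice node, with one successor for each outgoing edge. That successor is a scale node. It is followed by a fork, whose successors are the edge's target control state and an audit. For the first counter we use:

| Operation | Multiplier | Audit |
|---|---|---|
| increment | $P$ | $\{P,Q\}$ |
| decrement | $1/P$ | $\{P,Q\}$ |
| zero test | $1$ | $\{Q\}$ |

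For the second counter, exchange $P$ and $Q$. Starting from $x=P^iQ^j$, the audit is safe exactly when the edge is enabled, and the new $x$ then encodes the new counters. Thus the program is safe exactly when there is an infinite run.

Let $W=4Q^2/\gamma^3$ and assign weights as follows:

- Control nodes have weight 1, and their successors have weight $1/\gamma$.
- Audit nodes have weight $W$, and their successors have weight $W/\gamma$.
- Forks have weight $\gamma(1+W)/2$.

The conditions for choice nodes and forks hold by construction. Scale nodes in audits need $W/\gamma\le\gamma Wd/2$, which holds because $d\ge2/\gamma^2$. For the other scale nodes it suffices that $1/\gamma\le\gamma^2(1+W)/(4Q^2)$, which holds by the choice of $W$. ∎

**Proof of Proposition 3.2.** At a node that is not a stop node,
$$\rho_s\,\mathbb E[1/x'-y']\ \ge\ 1/X-Y\ \ge\ 1/x-y. \tag{A.1}$$
The first inequality is Jensen's, and it is strict unless $x'$ is constant. For the second, there are two cases:

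- If $X\le x$, it follows from $Y\le y$, and it is strict when $X<x$.
- If $X>x$, then $x\ge1$ gives $1/X\ge1/x-(X-x)$, and (R1) makes it strict.

Let $\Delta$ be the supremum of 0 and all the numbers $c_s(1/x-y)$ with $(x,y)\in Z_s$. It is finite because $x\ge1$ and $y\ge0$. At stop nodes, $1/x-y\le0$. Elsewhere, (A.1) gives
$$c_s(1/x-y)\le \Delta\,\rho_sc_s\,\mathbb E[1/c_{s'}]\le\gamma \Delta .$$
At choice and scale nodes, the last step is immediate from balance. At a fork, (R2) gives
$$\mathbb E[1/c_{s'}]\le\frac{\alpha_s}{c_{\rm light}}+\frac{1-\alpha_s}{c_{\rm heavy}}=\frac{\gamma}{c_s}.$$
Thus $\Delta\le\gamma \Delta$. So $\Delta=0$, and $y\ge1/x$ everywhere.

Now suppose that $y=1/x$. At a stop node, $y\ge1$ forces $x=1$. At any other node, the left side of (A.1) is nonpositive and the right side is zero. Both inequalities therefore bind. Hence $X=x$, and $x'=\rho_sx$ and $y'=1/x'$ almost surely. At a fork, (R2) then gives both successors positive probability. Thus $\{(s,x):(x,1/x)\in Z_s\}$ is closed. ∎

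### A.2 Equilibrium notation

Fix a PBE and an on-path public history $h$ at the start of a period. Let $\mu$ be the posterior and $V(h)$ the principal's continuation payoff. Let $U_\omega(h)$ be the supremum of type $\omega$'s continuation payoffs against his strategy.

If $\mu(\omega)>0$, let $\mathbb P_\omega$ be the law of subsequent public play given $h$ and $\omega$. It yields type $\omega$ the payoff $U_\omega(h)$. The principal's strategy depends only on public histories. Hence any other type can *imitate* $\omega$, generating $\mathbb P_\omega$ for as long as she likes.

Suppose that $\mu(0),\mu(1)>0$, and let $x=\mu(0)/\mu(1)$. At a later history $h'$ with $\mathbb P_1(h')>0$, Bayes' rule gives
$$x'=x\,\mathbb P_0(h')/\mathbb P_1(h'). \tag{A.2}$$
Therefore $\mathbb E_1[x';E]\le x\,\mathbb P_0(E)$ for any set $E$ of histories at a common date. The same holds for the odds of any other type against type 1.

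When verifying equilibria we use the one-shot deviation principle. It applies because payoffs are discounted and each strategy uses bounded transfers.

### A.3 Proof of Proposition 3.3

**Step 1: Rents are zero.** Take an on-path history $h$ at a node. Every type can reject, so $U_\omega(h)\ge0$. The principal has just chosen *go* over *quit*, so $V(h)\ge0$.

At nodes $u+v\le0$, with strict inequality after a fine or an exit. Hence $V(h)+\sum_\omega\mu(\omega)U_\omega(h)\le0$. It follows that $V(h)=0$, that $U_\omega(h)=0$ on the support of $\mu$, and that no fine or exit occurs after $h$.

He also chose *go* over every available grab$(i,j)$, so $\mu(i)\le\mu(j)$. In particular, $\mu(1)\le\mu(0)$ at all nodes, and $\mu(1)\le\mu(-1)$ at stop nodes.

**Step 2: Truthtelling.** Let $i,j$ be in the support of $\mu$. Type $i$ has payoff zero at $h$ and at every next history that she reaches. Hence $\mathbb E_it=i\,\mathbb E_i\eta$. Type $j$ can imitate her for one period and then reject, so $(j-i)\mathbb E_i\eta\le0$.

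When $\mu(1)>0$, type 0 is also in the support. We obtain
$$\mathbb E_1\eta\ge0,\qquad\mathbb E_0\eta\le0,\qquad\mathbb E_{-1}\eta\le0, \tag{A.3}$$
where the last inequality applies if $\mu(-1)>0$.

**Step 3: Rigidity.** Let $Z_s$ consist of the pairs
$$(x,y)=\big(\mu(0)/\mu(1),\ \mu(-1)/\mu(1)\big)$$
at on-path histories at $s$ with $\mu(1)>0$. Step 1 gives $x\ge1$, and $y\ge1$ at stop nodes. At other nodes, use the law of the next history under $\mathbb P_1$, conditional on a move. If $y=0$, then $y'=0$.

At a choice node or a fork, every type in the support moves with probability one. So (A.2) gives $X\le x$ and $Y\le y$.

At a fork, $\mathbb E_i\eta=\alpha_s-\mathbb P_i(\text{light})$. By (A.3),
$$\mathbb P_1(\text{light})\le\alpha_s\le\mathbb P_0(\text{light}). \tag{A.4}$$
If $\mathbb P_1(\text{light})=0$, then $X\le x\,\mathbb P_0(\text{heavy})<x$. This proves (R2).

At a scale node, type $i$ receives the move with some probability $\beta_i$, and $e_i$ otherwise. Thus $\mathbb E_i\eta=(\beta_i-p_i)/(1-p_i)$. By (A.3), $\beta_1\ge p_1$, $\beta_0\le p_0$ and $\beta_{-1}\le p_{-1}$. Hence
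$$X\le\frac{x\beta_0}{\rho_s\beta_1}\le x,\qquad Y\le\frac{\rho_sy\beta_{-1}}{\beta_1}\le y. \tag{A.5}$$
So Proposition 3.2 applies.

**Step 4: Upper bound.** After *go* at the initial stage, the six grabs force the posterior to be uniform. That decision therefore has probability at most $3\min_\omega\mu_0(\omega)$. If its probability is positive, then $(1,1)\in Z_{s_0}$ and the program is safe.

This decision is the only source of positive surplus, and the agent's payoff is nonnegative. The principal's payoff is thus at most its probability.

**Step 5: A breakdown equilibrium.** We construct a PBE, at every stage and belief, in which the principal never chooses *go*. After a move he picks his best exit. All exits cost the agent 2, so her payoff from each allocation does not depend on his beliefs.

Consider the static screening program that assigns a lottery and a transfer to each type, subject to truthtelling and participation. In its objective, evaluate each move at the exit that is best for the principal given the type. This linear program is feasible and bounded. Its feasible set is independent of the belief and contains no line. Hence one of finitely many vertices is always optimal.

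The principal offers such a vertex as a direct mechanism that publishes the report, and the agent accepts and reports truthfully. After any other offer she plays a best response. Beliefs follow Bayes' rule where possible and are arbitrary otherwise.

Any offer, together with her best responses, induces a feasible point of the program. So no offer does better than the prescribed one. The program's value is at most zero, because surplus is nonpositive and participation holds. Thus *go* is never better than *quit*, and we have a PBE. At the initial stage it pays the principal zero. This settles the case of an unsafe program.

**Step 6: Attainment.** Suppose that the program is safe, and let $m=\min_\omega\mu_0(\omega)$. The on-path mechanisms are direct and have a single output message.

At the initial stage, report $\omega$ receives the move with probability $m/\mu_0(\omega)$ and then pays 1. Otherwise it receives the outside option. Later transfers are zero, and the mechanism at a safe pair $(s,x)$ is as follows:

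- At a scale node, report $i$ moves with probability $p_i$ and otherwise receives $e_i$.
- At a fork, every report takes the light move with probability $\alpha_s$ and the heavy move otherwise.
- At a choice node, every report moves to the same safe successor.
- At a stop node, every report receives *finish*.

The agent accepts and reports truthfully, and the principal chooses *go*. Any other offer triggers the breakdown equilibrium, beginning with the agent's response to that offer.

Each report has $\mathbb E\eta=0$. So every type gets zero from every report and from rejecting. By induction, the posterior at $(s,x)$ satisfies
$$(\mu(-1),\mu(0),\mu(1))\propto(1/x,\,x,\,1).$$
Since $x\ge1$, with $x=1$ at the start and at stop nodes, no exit is profitable. A deviating offer yields at most zero. This PBE gives the principal $3m$. ∎

### A.4 Proof of Proposition 3.4

Within a round, all payoffs are in first-period units. Call an allocation *wasteful* if $u(\cdot,1)+v(\cdot,1)<0$. These are grab, quit, $e_0$ and the period-II outside option. Every other allocation in the table has $u(\cdot,1)+v(\cdot,1)=0$. Throughout the table, $u(\cdot,0)\le0$ and $v(\cdot,0)\le0$.

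**Step 1: Type 1 earns no rent.** At an on-path period-II history, $U_1\ge0$ and $V+\mu(1)U_1\le0$. Thus $V\le0$. If $V=0$ and $\mu(1)>0$, then $U_1=0$ and type 1 never again receives a wasteful allocation.

In period I the principal can secure zero by offering *quit*. Suppose that type 1 receives *grab* there with probability zero. Then every term in his continuation payoff is nonpositive. Hence $V=0$ at that history and at every on-path period-II history that directly follows it.

Call an on-path history at the start of a node's round *live* if $\mu(1)>0$ and type 1 never again receives a wasteful allocation. At a live history, the preceding observations give $V=U_1=0$.

Both types would accept a sure offer of *grab*, which pays the principal $\mu(1)-\mu(0)$. Hence $x=\mu(0)/\mu(1)\ge1$ at live histories. Moreover, every later round that type 1 reaches starts at a live history.

**Step 2: Type 0's cost.** At a live history at node $s$, set
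$$C=-U_0\ge0,\qquad y=xC/c_s.$$
Let $Z_s$ collect these pairs $(x,y)$. At a stop node, every way of ending the round costs type 0 at least $c_s$. Thus $y\ge x\ge1$.

Now take a live history at any other node. Type 1's payoff is zero now and in the next round, so $\mathbb E_1\eta=0$. She therefore moves with probability $p_1$ at a scale node and takes each branch of a fork with probability $1/2$. At a choice node she moves surely. In every case,
$$\gamma\,\mathbb E_1[c_{s'};\text{move}]=\rho_sc_s.$$
We can therefore give each live successor $h'$ the probability $\gamma c_{s'}\mathbb P_1(h')/(\rho_sc_s)$. At a fork the light branch then has probability $\alpha_s$, so (R2) holds.

Let $q$ be the $\mathbb P_0$-probability that one of the following events occurs:

- This round produces grab, quit, $e_1$ or the period-II outside option.
- Play moves to a history that is not live, and its first period produces grab or quit.

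Then $C\ge\gamma Kq+\gamma\,\mathbb E_0[C';\text{live}]$. Multiplying by $x/c_s$ and using (A.2) gives
$$y\ge Y+\gamma Kxq/c_s. \tag{A.6}$$

**Step 3: Truthtelling.** Consider the following deviation by type 1. She imitates type 0 in this round. At a live successor she resumes optimal play, which gives her zero. At any other successor she imitates for one more period and then rejects. Since $U_1=0$,
$$0\ge\mathbb E_0[\eta;\text{ move or }e_0]-(J+1)q. \tag{A.7}$$

At a scale node, let $\beta=\mathbb P_0(\text{move})$. The expectation in (A.7) is at least $(\beta-p_0)/(1-p_0)$. Hence $\beta-p_0\le(J+1)q$, and (A.2) gives
$$X\le x\beta/p_0\le x+x(J+1)q/p_0.$$

At a fork, let $\beta_L$ and $\beta_H$ be type 0's probabilities of the light and heavy moves. By (A.7), $\beta_H-\beta_L\le(J+1)q$. Hence
$$
\begin{aligned}
X&\le2x[\alpha_s\beta_L+(1-\alpha_s)\beta_H]\\
&=x[\beta_L+\beta_H+(1-2\alpha_s)(\beta_H-\beta_L)]\\
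&\le x+x(J+1)q.
\end{aligned}
$$

At a choice node, $X\le x$. So in all cases
$$2(X-x)^+\le2x(J+1)q/\underline p\le\gamma Kxq/c_s.$$
Together with (A.6), this is (R1). Proposition 3.2 applies.

**Step 4: Upper bound.** Let $\pi$ be the probability that type 0 receives *start*. Let $n_i$ be the probability that type $i$ receives *start* and then *go*.

The opening round has no *grab*, so Step 1 applies to it. The principal's total payoff is therefore $\pi\le1$. After *go*, type 1 has continuation payoff zero and surely reaches a live history at $s_0$. Her total payoff is $\delta(J+1)n_1$. By imitating type 0 and rejecting in period II, she would get $\delta(J+1)n_0$. Thus $n_1\ge n_0$.

Suppose that $\pi>0$, and write $c=c_{s_0}$. Type 0's participation constraint and (A.2) give
$$0\le\gamma c\pi-K(\pi-n_0)-\gamma c\,\mathbb E_1[y';\text{first arrival at }s_0]. \tag{A.8}$$
Since $K>\gamma c$, this implies $n_0>0$.

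Conditional on type 1 arriving at $s_0$, we have $\mathbb Ex'\le n_0/n_1\le1$. But $x'\ge1$. Hence $x'=1$ almost surely and $n_0=n_1$. Proposition 3.2 gives $y'\ge1$, and (A.8) becomes
$$0\le(\gamma c-K)(\pi-n_0)+\gamma c\,n_0(1-\mathbb Ey').$$
So $y'=1$ almost surely, and the program is safe.

**Step 5: A breakdown equilibrium.** In period II, type 1 rejects every mechanism and type 0 plays a best response. After acceptance, the principal believes that the type is 0. He offers the outside option.

In period I, he offers *grab* if it is available and $\mu(1)>\mu(0)$, and *quit* otherwise. Both types play the same best response to any offer, and his belief does not change. In the initial period, both types reject every offer.

We check optimality period by period.

- In period II, a move gives type 1 at most $1-\gamma J<0$, and no other allocation gives her more than zero. Rejecting is therefore optimal. The principal gets $-\mu(1)$ from every offer.
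- In period I, *go* is worth 0 to type 1 and $-K$ to type 0. Their payoffs thus differ by $K$ under every allocation, so they have a common best response. Any offer gives the principal an average of $-\mu(1)$, 0 and, if *grab* is available, $\mu(1)-\mu(0)$. His prescribed offer is optimal.
- In the initial period, *start* is worth zero to type 1 and less than zero to type 0.

This PBE gives the principal zero, which settles the case of an unsafe program.

**Step 6: Attainment.** Suppose that the program is safe. The principal offers *start*, and he offers *go* in every period I. The opening round moves to $s_0$. At a safe pair $(s,x)$, he uses the following direct mechanism in period II, with a single output message:

- At a scale node, report $i$ moves with probability $p_i$ and otherwise receives $e_i$.
- At a fork, both reports take each move with probability $1/2$.
- At a choice node, both reports move to the same safe successor.
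- At a stop node, both reports receive *finish*.

The agent accepts and reports truthfully. Any other offer triggers the breakdown equilibrium, beginning with her response to that offer.

Since $p_0/p_1=\rho_s$, the posterior odds at $(s,x)$ equal $x$. In period II, type 1 gets zero from either report and from rejecting. She strictly prefers to accept *start* and *go*.

Type 0's continuation cost is $c_s/x^2$. This expression is bounded and is correct at stop nodes. It satisfies the cost recursion at choice nodes and forks by balance. At scale nodes it does so because
$$\gamma p_0c_{s'}/(\rho_sx)^2=c_s/x^2.$$
Within a round, rejecting costs her at least $K$. Misreporting matters only at scale nodes, where it costs at least $K/2\ge\bar c$. In the initial period she exactly breaks even.

The principal gets 1 in the initial period and has continuation payoff zero afterwards. Since $x\ge1$, every deviation yields at most zero. Hence this is a PBE with payoff 1. ∎

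**Proof of Theorem 3.1.** For (i), combine Propositions 3.1 and 3.4 with $\gamma=\delta^2$. For (ii), combine Propositions 3.1 and 3.3 with $\gamma=1/2$. The payoff bounds follow from the constructions and the last sentence of Proposition 3.1. ∎

## B Proofs of Section 4

**Observation B.1.** In either construction, take a PBE with a positive payoff for the principal. By Step 4 of the relevant proof, type 1 reaches $s_0$ with positive probability, and on first arrival $(x,y)=(1,1)$.

By Proposition 3.2 and induction, every pair $(s,x)$ that she reaches is safe and has $y=1/x$. Moreover, $x$ is the product of the multipliers passed so far. At every fork she takes both branches with positive probability.

**Proof of Proposition 4.1.** There is a decidable infinite binary tree with no computable infinite path. The example is due to Kleene; see Jockusch and Soare (1972). Take a machine that guesses bits one at a time and gets stuck when the guessed string leaves the tree. It has infinite runs, but no computable one. Theorem 3.1 gives $V^*=1$.

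Fix a PBE with a positive payoff. Consider the stage sequences that type 1 visits with positive probability and that end on arrival at a control node. By Observation B.1, each encodes a finite run and has a proper extension of the same kind. If the visited sequences could be enumerated, repeatedly searching for an extension would compute an infinite run. This proves part 2.

If only finitely many posteriors occurred, then $x$ would take finitely many values along such a chain of extensions. A control state and a pair of counter values would repeat. Repeating that loop forever would give a computable infinite run. This proves part 1. ∎

**Proof of Proposition 4.2.** Deciding the truth of a quantified Boolean formula in conjunctive normal form is PSPACE-hard (Stockmeyer and Meyer, 1973). Take such a formula with variables $1,\dots,n$ in quantifier order, and let $P_i$ be the $i$th prime.

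Represent variable $i$ by a choice node if it is existential and by a fork if it is universal. Its two successors are scale nodes, with multipliers $P_i$ for true and 1 for false. Both lead to the next variable. After the last variable, a tree of forks selects a clause. A choice node then selects one of its literals.

A literal in variable $i$ is checked by a chain of $n$ choice nodes that ends in a stop node. The $j$th node offers scale nodes with multipliers 1 and $1/P_j$. The exception is $j=i$, where only $1/P_i$ is offered for a positive literal and only 1 for a negative literal. The chain is safe exactly when the literal is true. Hence this acyclic program is safe exactly when the formula is true.

Insert scale nodes with multiplier 1 so that scale and non-scale nodes alternate, with each scale node having one predecessor. For a non-scale node $s$, let $\ell(s)$ be the length of the longest path from $s$. Give $s$ the weight
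$$c_s=\big(\gamma^2/(2P_n^2)\big)^{\ell(s)},$$
and give its successors the weight $c_s/\gamma$.

These weights are $\gamma$-balanced and have polynomial bit length. Both constructions of Section 3 take polynomial time and preserve acyclicity. Propositions 3.3 and 3.4 complete the proof. ∎

**Proof of Proposition 4.3.** Let $r_n\downarrow r$ be a computable sequence of rationals. Set $R_0=1$. Let $R_{n+1}=3R_n$ if $R_n\le1/3$, and $R_{n+1}=R_n/2$ otherwise.

In logarithms this is an irrational rotation, so every tail of $(R_n)$ is dense in $(1/6,1]$. Call $n$ *marked* if $1/(6R_n)\ge r_n$. The infimum of $1/(6R_n)$ over marked $n$ is then $r$.

Take a deterministic machine that runs forever and computes this sequence. Label some of its edges "$\times3$", "$\times\frac12$" or "check". We arrange that its run traverses the successive multipliers of $(R_n)$, with a check after each marked step. Apply Proposition 3.1 and the construction of Section 3.3, with an additional type $\omega=\frac12$ and three changes:

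1. Every scale node gains an allocation $e_{1/2}$, defined as before. We set $p_{1/2}=\sigma p_1$ if the node belongs to an edge labelled $\times\sigma$, and $p_{1/2}=p_1$ otherwise.
2. Every move gains the exit grab$(\frac12,1)$.
3. The move from the scale node of a check edge gains an exit with $g=\mathbf 1[\omega=\frac12]-\frac16\mathbf 1[\omega=1]$.

Steps 1–3 and 5 of Section A.3 are unchanged. Take a PBE with a positive payoff. At the initial stage, the original six grabs equalize the joint probability of *go* and each of the types $-1,0,1$. Call this probability $m\le1/4$. By change 2, $m>0$, so we can write the corresponding probability for type $\frac12$ as $zm$. The principal earns at most $(3+z)m$, and Observation B.1 still applies.

By change 2, type $\frac12$ reaches only node histories that type 1 reaches. Outside audits, these histories follow the machine's unique run. Types 0 and 1 are both present at them, so Step 2 gives $\mathbb E_{1/2}\eta=0$. Type $\frac12$ therefore moves with probability $p_{1/2}$ at scale nodes and takes light branches with probability $\alpha_s$.

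For type 1, the equality $X=x$ in (A.5) gives $\beta_1=p_1$. At forks, $x'=x$ and (A.2) give $\mathbb P_0=\mathbb P_1$ on next histories. By (A.4), she too takes the light branch with probability $\alpha_s$.

Hence, after $n$ labelled multiplications, the total probabilities of types $\frac12$ and 1 on the run have ratio $zR_n$. At a check, every continuing posterior satisfies $\mu(\frac12)\le\mu(1)/6$. Summing over histories gives $zR_n\le1/6$ for each marked $n$. Thus $z\le r$, and $V^*\le(3+r)/4$.

For attainment, use the strategies in Step 6 of Section A.3. At the initial stage, report $\frac12$ now moves with probability $r$, and the other reports move surely. After $n$ labelled multiplications, $\mu(\frac12)/\mu(1)=rR_n\le1$. At checks this ratio is at most $1/6$. No added exit is profitable, so these strategies form a PBE with payoff $(3+r)/4$. ∎
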